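\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}
\renewcommand\qedsymbol{$\blacksquare$}

\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\mathbb{BR}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\NCFP}{\mathbf{NCFinProb}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand\blfootnote[1]{%
  \begingroup
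  \renewcommand\thefootnote{}\footnote{#1}%
  \addtocounter{footnote}{-1}%
  \endgroup}

\title{A short proof of the functorial characterization of von~Neumann entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parzygnat showed that a continuous, orthogonally affine functor from finite-dimensional non-commutative probability spaces to the real numbers is a non-negative multiple of the von~Neumann entropy difference, provided that the function it induces on states is non-negative and vanishes on pure states. We give a short, self-contained proof. The theorems of Baez--Fritz--Leinster and Faddeev are replaced by one identity, obtained by grouping the outcomes of two tosses of a biased coin in two ways. Continuity is needed only to bound the induced function on the states of $\C^2$, and non-negativity only to fix the sign of the constant.
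\blfootnote{\emph{2020 Mathematics Subject Classification.} 81P17 (Primary); 39B22, 46L53, 94A17 (Secondary).}
\blfootnote{\emph{Key words and phrases.} Functional equation, grouping rule, orthogonal affinity, quantum entropy}
\end{abstract}

\tableofcontents

\section{Introduction and outline}
\label{sec:intro}

In 2020, Parzygnat~\cite{Pa20} extended to quantum systems the characterization of Shannon entropy due to Baez, Fritz, and Leinster (BFL)~\cite{BFL}. His setting is the category $\NCFP$ of finite-dimensional $C^*$-algebras equipped with a state. A functor $H$ from this category to the additive group of real numbers, viewed as a one-object category $\BR$, attaches a number $H_f(\omega)$ to every $*$-homomorphism $f:\mB\to\mA$ and every state $\omega$ on $\mA$. When $f$ is the unit map $\C\to\mA$, this number is written $H_{\mA}(\omega)$. The main axiom, \emph{orthogonal affinity}, asks that $H_f$ be affine on mixtures of two orthogonal states whenever their pullbacks along $f$ are still orthogonal. With $S$ denoting the von~Neumann (Segal) entropy, the result is the following.

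\begin{theorem}[Parzygnat's characterization (contained in Theorem~\ref{thm:body} below)]
\label{thm:main}
Let $H:\NCFP\to\BR$ be a continuous and orthogonally affine fibred functor. Assume that, for every finite-dimensional $C^*$-algebra $\mA$, the function $H_{\mA}$ is non-negative and vanishes on pure states. Then there is a constant $c\ge0$ such that
\[
H_f(\omega)=c\big(S(\omega)-S(\omega\circ f)\big)
\]
for every $*$-homomorphism $f:\mB\to\mA$ and every state $\omega$ on $\mA$.
\end{theorem}

The original proof has three layers. The first recovers the hypotheses of BFL on commutative algebras, by means of invariance under isomorphisms, disintegrations, and a comparison of two convex structures. The second is BFL's theorem, which is a reduction to Faddeev's characterization of Shannon entropy~\cite{Fa56}. The third is Faddeev's theorem, where the analytic difficulty lies. Its standard proof passes through uniform distributions of every size, a theorem of Erd\H{o}s on additive arithmetic functions, and approximation by rational probabilities.

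The proof given here replaces all three layers by two observations. First, orthogonal affinity along a single two-outcome measurement $\C^2\to\mA$ is already the familiar grouping rule for entropy. Second, subtract from $H$ the multiple of the entropy difference that agrees with it on a fair coin, and let $d(x)$ be the value of the remainder on a coin of bias $x$. Applying the grouping rule in two ways to two tosses of that coin gives
\[
2\,d(x)=d(x^2)+(1-x^2)\,d\Big(\frac{2x}{1+x}\Big).
\]
By symmetry one may take $x\ge\frac12$, and then the coefficients on the right add up to at most $\frac74$. Since $\frac74<2$, a bounded $d$ must vanish. The idea of determining binary entropy from two tosses comes from Peres's work on extracting random bits~\cite{Pe92}, where the outcomes are grouped differently.

Section~\ref{sec:states} recalls states and their entropy. Section~\ref{sec:functors} states the axioms and derives the grouping rule. Section~\ref{sec:characterizing} contains the coin-tossing argument and the main theorem, followed by a comparison with earlier work. The only outside results used in the proof are the structure theorem for finite-dimensional $C^*$-algebras and elementary linear algebra.

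\section{States, supports, and entropy}
\label{sec:states}

Throughout, $C^*$-algebras are finite-dimensional and unital, and $*$-homomorphisms preserve the unit. Each such algebra $\mA$ is isomorphic to a direct sum $\bigoplus_{k}\mM_{m_k}$ of matrix algebras~\cite[Chapter~5]{Fa01}. We use this to describe the elements of $\mA$ as block diagonal matrices, with the usual trace $\tr$. None of the notions below depends on the choice of isomorphism.

\begin{definition}[Basic definitions]
A \define{state} on $\mA$ is a positive linear functional $\omega$ with $\omega(1)=1$. It has the form $\omega=\tr(\rho\;\cdot\;)$ for a unique positive $\rho\in\mA$ of trace one, its \define{density matrix}. The convex set of states is denoted by $\mS(\mA)$, and its extreme points are the \define{pure} states. The \define{rank} of $\omega$ is the rank of $\rho$, and the \define{support} $P_\omega\in\mA$ is the projection onto the range of $\rho$. Two states are \define{orthogonal}, written $\omega\perp\xi$, iff $P_\omega P_\xi=0$.%
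\footnote{Definition~2.4 of~\cite{Pa20} also lists the condition that no non-zero positive functional lies below both states. That condition follows from $P_\omega P_\xi=0$, so our proof covers either reading of the axioms.}
The \define{entropy} of $\omega$ is
\[
S(\omega):=-\tr(\rho\log\rho)=-\sum_i p_i\log p_i,
\]
where the $p_i$ are the non-zero eigenvalues of $\rho$, repeated according to multiplicity.
\end{definition}

\begin{example}[Classical states]
The pure states on $\C^n$ are the coordinate functionals $\delta_1,\dots,\delta_n$. Two convex combinations of them are orthogonal exactly when no $\delta_i$ has positive weight in both.
\end{example}

\begin{lemma}[Splitting off a pure state]
\label{lem:split}
A state is pure if and only if it has rank one. A state of rank $r>1$ is a convex combination of two orthogonal states of ranks $1$ and $r-1$.
\end{lemma}

\begin{proof}
Diagonalizing each block gives $\rho=\sum_{i=1}^r p_iE_i$, with $p_i>0$ and pairwise orthogonal rank-one projections $E_i\in\mA$. If $r>1$, then $\rho$ is a proper mixture of the density matrices $E_1$ and $(\rho-p_1E_1)/(1-p_1)$. If $r=1$, a density matrix with positive weight in a convex decomposition of $\rho$ has its range inside that of $\rho$, and so equals $\rho$.
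\end{proof}

\begin{definition}[Grouping functions]
\label{defn:grouping}
Let $F$ assign a real number to each state on each $C^*$-algebra. Its \define{binary part} $\widehat F:[0,1]\to\R$ is its restriction to the states of $\C^2$, namely $\widehat F(\lambda):=F\big(\lambda\delta_1+(1-\lambda)\delta_2\big)$. We call $F$ a \define{grouping function} iff it vanishes on pure states and
\begin{equation}
\label{eq:grouping}
F\big(\lambda\omega+(1-\lambda)\xi\big)=\widehat F(\lambda)+\lambda F(\omega)+(1-\lambda)F(\xi)
\end{equation}
for all $\lambda\in[0,1]$ and all pairs $\omega\perp\xi$ of states on a common algebra.
\end{definition}

These conditions are linear in $F$, so grouping functions form a real vector space.

\begin{lemma}[Entropy is a grouping function]
\label{lem:S}
The entropy $S$ is a grouping function. Its binary part is bounded, and $\widehat S(\frac12)=\log2$.
\end{lemma}

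\begin{proof}
A state of rank one has zero entropy, and $\widehat S(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$, where $0\log0:=0$. It remains to check~\eqref{eq:grouping} for $0<\lambda<1$. Let $p_i$ and $q_j$ be the non-zero eigenvalues for $\omega$ and $\xi$. Since the supports are orthogonal, the non-zero eigenvalues for the mixture are the $\lambda p_i$ together with the $(1-\lambda)q_j$. The former contribute $-\lambda\log\lambda+\lambda S(\omega)$ to its entropy, and the latter contribute $-(1-\lambda)\log(1-\lambda)+(1-\lambda)S(\xi)$.
\end{proof}

\section{Functors and orthogonal mixtures}
\label{sec:functors}

We now spell out the axioms of~\cite{Pa20} and translate them into the language of Definition~\ref{defn:grouping}.

\begin{definition}[The axioms]
The objects of $\NCFP$ are pairs $(\mA,\omega)$ with $\omega\in\mS(\mA)$. A morphism $(\mB,\xi)\to(\mA,\omega)$ is a $*$-homomorphism $f:\mB\to\mA$ with $\xi=\omega\circ f$. A \define{functor} $H:\NCFP\to\BR$ is thus a family of functions $H_f:\mS(\mA)\to\R$, one for each $f:\mB\to\mA$, such that
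\begin{equation}
\label{eq:functor}
H_{f\circ g}(\omega)=H_f(\omega)+H_g(\omega\circ f)
\end{equation}
whenever $f$ and $g$ are composable. It is \define{continuous} iff every $H_f$ is continuous. It is \define{orthogonally affine} iff
\begin{equation}
\label{eq:affine}
H_f\big(\lambda\omega+(1-\lambda)\xi\big)=\lambda H_f(\omega)+(1-\lambda)H_f(\xi)\qquad\forall\;\lambda\in[0,1]
\end{equation}
whenever $\omega\perp\xi$ and $(\omega\circ f)\perp(\xi\circ f)$. We write $H_{\mA}$ for the function attached to the unique $*$-homomorphism $\C\to\mA$.
\end{definition}

The \emph{fibred} functors of~\cite{Pa20} are in particular functors in this sense, and we need nothing more about them.

\begin{lemma}[Orthogonal affinity gives the grouping rule]
\label{lem:h}
Let $H:\NCFP\to\BR$ be an orthogonally affine functor such that every $H_{\mA}$ vanishes on pure states. For $\omega\in\mS(\mA)$, set $h(\omega):=H_{\mA}(\omega)$. Then $h$ is a grouping function, and for every $f:\mB\to\mA$,
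\begin{equation}
\label{eq:coboundary}
H_f(\omega)=h(\omega)-h(\omega\circ f).
\end{equation}
\end{lemma}

\begin{proof}
Equation~\eqref{eq:coboundary} is~\eqref{eq:functor} with $g$ the unit map $\C\to\mB$. Given $\omega\perp\xi$ on $\mA$, consider the $*$-homomorphism
\[
f:\C^2\to\mA,\qquad f(a,b):=aP_\omega+b(1-P_\omega).
\]
Since $\omega(P_\omega)=1$ and $\xi(P_\omega)=0$, we have $\omega\circ f=\delta_1$ and $\xi\circ f=\delta_2$. These states are orthogonal, so~\eqref{eq:affine} applies. They are also pure, so~\eqref{eq:coboundary} turns~\eqref{eq:affine} into
\[
h\big(\lambda\omega+(1-\lambda)\xi\big)-\widehat h(\lambda)=\lambda h(\omega)+(1-\lambda)h(\xi).\qedhere
\]
\end{proof}

\section{Characterizing entropy by two coin tosses}
\label{sec:characterizing}

The following proposition does the work that Faddeev's theorem does in earlier proofs.

\begin{proposition}[The fair coin determines a grouping function with bounded binary part]
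\label{prop:coins}
Let $D$ be a grouping function whose binary part $d:=\widehat D$ is bounded and satisfies $d(\frac12)=0$. Then $D=0$.
\end{proposition}

\begin{proof}
We first work in $\C^4$. By~\eqref{eq:grouping},
\[
D\big(\lambda\delta_i+(1-\lambda)\delta_j\big)=d(\lambda)\qquad\text{for all }i\ne j\text{ and }\lambda\in[0,1].
\]
Exchanging $i$ and $j$ shows that $d(\lambda)=d(1-\lambda)$.

Fix $x\in[\frac12,1]$, and put $y:=1-x$ and $t:=2x/(1+x)\in[0,1]$. Two independent tosses of a coin of bias $x$ are described by the state $\omega:=x^2\delta_1+xy\,\delta_2+xy\,\delta_3+y^2\delta_4$. We may group the outcomes according to the first toss, or we may split off the likeliest outcome:
\begin{align*}
\omega&=x\,(x\delta_1+y\delta_2)+y\,(x\delta_3+y\delta_4),\\
\omega&=x^2\delta_1+(1-x^2)\Big(t\,\frac{\delta_2+\delta_3}{2}+(1-t)\,\delta_4\Big).
\end{align*}
The second line holds because $(1-x^2)t=2xy$ and $(1-x^2)(1-t)=y^2$. Every mixture displayed is a mixture of two orthogonal states, so~\eqref{eq:grouping} gives, respectively,
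\begin{align*}
D(\omega)&=d(x)+x\,d(x)+y\,d(x),\\
D(\omega)&=d(x^2)+(1-x^2)\big(d(t)+t\,d(\tfrac12)\big).
\end{align*}
As $d(\frac12)=0$, it follows that
\begin{equation}
\label{eq:key}
2\,d(x)=d(x^2)+(1-x^2)\,d(t).
\end{equation}
Let $M:=\sup_{[0,1]}|d|<\infty$. By symmetry, $M$ is also the supremum of $|d|$ over $[\frac12,1]$, where $1-x^2\le\frac34$. Hence~\eqref{eq:key} gives $2M\le M+\frac34M$, and therefore $d=0$.

Equation~\eqref{eq:grouping} now says that $D$ is affine on orthogonal mixtures in every algebra. Since $D$ vanishes on pure states, Lemma~\ref{lem:split} and induction on the rank show that it vanishes on all states.
\end{proof}

\begin{theorem}[The functorial characterization of quantum entropy]
\label{thm:body}
Let $H:\NCFP\to\BR$ be an orthogonally affine functor such that every $H_{\mA}$ vanishes on pure states. If $H_{\C^2}$ is bounded, then
\[
H_f(\omega)=c\big(S(\omega)-S(\omega\circ f)\big),\qquad\text{where}\quad c:=\frac{H_{\C^2}\big(\frac12\delta_1+\frac12\delta_2\big)}{\log2},
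\]
for every $*$-homomorphism $f:\mB\to\mA$ and every $\omega\in\mS(\mA)$. The boundedness assumption holds if $H$ is continuous, and $c\ge0$ if $H_{\C^2}\ge0$. In particular, Theorem~\ref{thm:main} holds.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:S} and~\ref{lem:h}, $D:=h-cS$ is a grouping function. Its binary part is bounded, and it vanishes at $\frac12$ by the choice of $c$. Proposition~\ref{prop:coins} gives $h=cS$, and~\eqref{eq:coboundary} gives the formula for $H_f$. If $H$ is continuous, then $H_{\C^2}$ is bounded because $\mS(\C^2)\cong[0,1]$ is compact. The sign of $c$ can be read off from its definition.
\end{proof}

\begin{remark}[The classical case]
The proof of Proposition~\ref{prop:coins} applies unchanged to a grouping function defined only on the algebras $\C^n$. It therefore also proves that such a function is a multiple of Shannon entropy as soon as its binary part is bounded. This is a form of Faddeev's theorem with boundedness in place of continuity, a strengthening due to Diderrich~\cite{Di75}.
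\end{remark}

\begin{remark}[Earlier proofs and the sources of the argument]
Theorem~\ref{thm:main} and its axioms are Parzygnat's~\cite[Theorems~1.4 and~4.26]{Pa20}. Equation~\eqref{eq:coboundary} appears there too, as does the idea of probing a state by a measurement adapted to its spectral decomposition. The grouping rule for density matrices is older, and is essentially one of Thirring's axioms for the von~Neumann entropy (see~\cite{We78}). Lemma~\ref{lem:h} derives it directly from orthogonal affinity, so that invariance under isomorphisms, disintegrations, and external convex sums never enter. Nakahira~\cite{Na23} has given a related characterization for functors defined on all quantum channels. His axioms are different, and his proof also relies on BFL's theorem and hence on Faddeev's.

The usual proof of Faddeev's theorem~\cite{Fa56,Re61} studies the value $\ell(n)$ of the unknown function on the uniform distribution with $n$ outcomes. One shows that $\ell(mn)=\ell(m)+\ell(n)$ and, by an averaging argument, that $\ell(n+1)-\ell(n)\to0$. A theorem of Erd\H{o}s~\cite{Er46} then identifies $\ell$ as a logarithm, and one passes to rational and finally to real probabilities. Accounts of this route can be found in~\cite[Chapter~2]{Le21} and~\cite{So12}. Another route, due to Tverberg~\cite{Tv58}, integrates a functional equation in two variables to show that its solutions are smooth, and then solves a differential equation. Weaker regularity assumptions are surveyed in~\cite{GM13}. In comparison, the proof that $d=0$ above uses only distributions with four outcomes and one estimate of a supremum.

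The closest precedent we know for~\eqref{eq:key} lies outside the axiomatic literature. Peres~\cite{Pe92} proved that iterating von~Neumann's procedure for extracting fair bits approaches the entropy bound. He did so by way of the equation
\[
2\widehat S(x)=\widehat S(s)+s\,\widehat S(x^2/s)+(1-s)\log2,\qquad s:=x^2+(1-x)^2,
\]
which corresponds to grouping two tosses according to whether they agree. Pae~\cite{Pae18} studies such recursions for other groupings, and we claim no novelty for identities of this type. What we have not seen elsewhere is their use to prove Faddeev's theorem or its functorial versions. The choice of grouping matters for the estimate. In Peres's equation the coefficients on the right add up to $1+s$, which tends to $2$ at the endpoints, whereas splitting off the likeliest outcome keeps the sum at most $\frac74$.
\end{remark}

\addcontentsline{toc}{section}{\numberline{}Bibliography}
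\end{document}
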